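# The Harmonic Correction Is Necessary for Selective p-Values After the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2015) controls the false discovery rate (FDR) among the $m$ variables chosen by the lasso by applying the Benjamini–Hochberg (BH) procedure to exact selective p-values at level $\alpha/H_m$, where $H_m=1+\frac12+\dots+\frac1m$. We ask whether the factor $H_m$ can be reduced. For p-values that condition on the selected model, it cannot be reduced even by a constant. We construct designs on which, for a pure-noise response, the corrected procedure has FDR tending to $\alpha$, and designs on which BH at any fixed level has FDR tending to one. We also show that these p-values can approximate every joint distribution with uniform marginals. For p-values that condition on signs as well, a factor of order $\log m$ is necessary for conditional FDR control after the lasso, and for unconditional control after marginal screening.

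## 1 Introduction

An analyst who has run the lasso can attach an exact p-value to each chosen variable by conditioning on the selection. The analyst must then decide which variables to report. This is a multiple testing problem with unusual dependence, since all the p-values are computed from the same selection event.

Formally, let $y\sim N(X\beta^0,I_n)$ with $X\in\mathbb R^{n\times p}$, and let $\hat M$ be the support of

$$\hat\beta=\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$

Given p-values for the variables in $\hat M$, the procedure $\mathrm{BH}(q)$ of Benjamini and Hochberg (1995) rejects the $k$ smallest, where $k$ is the largest index with $P_{(k)}\le qk/|\hat M|$.

### 1.1 FDR Control After the Lasso

Benjamini and Yekutieli (2001) proved that $\mathrm{BH}(q)$ has FDR at most $qH_m$ for any $m$ p-values whose null members are uniform. Lee (2015, Section 3.4.1) deduces that $\mathrm{BH}(\alpha/H_{|\hat M|})$ controls the FDR after the lasso. His statement uses p-values conditional on the model and signs. The argument applies equally to the *minimal* p-values of his Section 2.7, which condition on the model alone.

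The argument uses nothing about the joint law of the p-values, although they come from a Gaussian vector and a convex program. One might therefore expect a much smaller correction to suffice. We prove the following, all with $\beta^0=0$.

- For minimal p-values, the factor $H_m$ is asymptotically exact, including its constant (Theorem 4.1).
- Minimal p-values can approximate any joint distribution with uniform marginals (Theorem 4.4).
- For sign-conditional p-values, order $\log m$ is necessary. This holds conditionally on the selection event for the lasso, and unconditionally for marginal screening (Theorem 5.1).

### 1.2 Related Work

Hommel (1983) and Guo and Rao (2008) showed that the harmonic bound is attained when the joint law of the p-values can be chosen freely. Gaussian tests are far from that worst case. Dobriban (2026) showed that BH can exceed its level for two-sided z-tests, and Lei (2026) gave lower bounds of order $q\sqrt{\log(1/q)}$. However, Wei (2026) proved that the FDR is $O(q\log(1/q))$ in every dimension, and at most $eq$ for two-sided tests under the global null. Our results show that no such dimension-free guarantee survives the adjustment for selection.

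Uncorrected BH has been used with selective p-values. Tian, Loftus and Taylor (2018) observe FDR control in simulations with the square-root lasso. Heller, Meir and Chatterjee (2019) recommend BH after selection by an aggregate test, expecting its usual robustness to carry over.

Earlier negative results on the method of Lee et al. (2016) mainly concern interval length (Kivaranovic and Leeb, 2021). The closest work on dependence is Ota (2026), who shows for Gaussian random designs that shared boundaries prevent the fraction of covering intervals from concentrating. We know of no earlier lower bound on the FDR correction needed after the lasso. The use of columns on widely separated scales to force combinatorial behavior from the lasso appears in Mairal and Yu (2012), for a different purpose.

### 1.3 Outline

Section 2 defines the p-values. Section 3 shows how to make the lasso condition on a statistic of our choice. Section 4 applies this to minimal p-values, and Section 5 treats polyhedral selection events. The Appendix proves a continuity lemma.

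## 2 Preliminaries

For a Borel set $E$ and a unit vector $\eta$, define

$$F_{E,\eta}(y)=\frac{\int_{-\infty}^0 1_E(y+t\eta)\,\varphi(\eta^Ty+t)\,dt}{\int_{-\infty}^{\infty}1_E(y+t\eta)\,\varphi(\eta^Ty+t)\,dt},\qquad P_{E,\eta}=2\min(F_{E,\eta},1-F_{E,\eta}),\tag{2.1}$$

where $\varphi$ is the standard normal density and $0/0=1/2$. If $\eta^TX\beta^0=0$, both quantities are uniform given $y\in E$.

For a variable $j$ in the selected model $M$, the vector $\eta$ is proportional either to the *submodel contrast* $(X_M^T)^+e_j$ or to the *full-model contrast* $(X^T)^+e_j$. Minimal p-values take $E=\{\hat M=M\}$. Sign-conditional p-values also fix the signs, which makes $E$ a polyhedron.

From now on $\beta^0=0$. Every hypothesis is then null under both contrasts, and the FDR is the probability of at least one rejection.

With $m$ fixed, we say that a collection of p-values *crosses at level $q$* if, for some real $k>0$, at least $k$ of them are strictly below $qk/m$. When $|\hat M|=m$, a crossing among any of the selected variables forces $\mathrm{BH}(q)$ to reject. Crossing is an open condition. So when p-values converge in probability, the lower limit of their crossing probability is at least that of the limit.

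**Lemma 2.1.** *Let $y\sim N(0,I_n)$, with $n$ fixed. Suppose that $\mathbb P(y\in E_k\triangle E)\to0$ and that the unit vectors $\eta_k$ converge to $\eta$. Then $F_{E_k,\eta_k}(y)\to F_{E,\eta}(y)$ in probability on $\{y\in E\}$.*

## 3 Prescribing the Selection Event of the Lasso

Let $u=(Z_1,\dots,Z_d,T)\sim N(0,I_{d+1})$. Let $w_1,\dots,w_g$ be nonzero linear forms in $u$, with $w_1=T$. A *sign statistic* is a vector $C=(C_1,\dots,C_h)$ such that, almost surely,

$$C_a=\operatorname{sign}(T)\sum_{i=1}^g c_{ai}\operatorname{sign}(w_i)$$

for some constants $c_{ai}$. Let $\mathcal C_a$ be the finite set of values that $C_a$ takes with positive probability. The *ideal* pivot $F_l$ and p-value $P_l$ are given by (2.1), with $\eta=e_l$ and $E$ the observed level set of $C$.

A minimal p-value does not condition on the signs of the active variables. The next lemma uses those signs to compute $C$, while the active set reveals $C$ and nothing else.

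**Lemma 3.1.** *Let $m\ge d+1+g+h$ and $n=m+\sum_a|\mathcal C_a|$. Let $y\sim N(0,I_n)$ contain $u$ among its coordinates. There is a sequence of penalties and of $n\times(n-h)$ designs, with unit-norm columns and full column rank, along which:*

1. *with probability tending to one, $|\hat M|=m$, the variables $1,\dots,d$ are selected, and both contrasts for each $l\le d$ are positive multiples of $e_l$;*
2. *the minimal pivot of each $l\le d$ converges in probability to $F_l$.*

*Proof.* By adding unused coordinates to $Z$, we may assume $m=d+1+g+h$. Put $w_{g+1}=\dots=w_{g+h}=T$. Name the standard basis vectors $e_1,\dots,e_{d+1}$ (these carry $u$), $f_1,\dots,f_{g+h}$, and $f_{a,c}$ for $a\le h$, $c\in\mathcal C_a$. Take $\lambda=\varepsilon$, and let the columns be the normalizations of

$$\begin{aligned}
x_l&=e_l-\Gamma\sum_{i\le g+h}w_i(e_l)f_i, && l\le d+1,\\
&f_i, && i\le g,\\
x_{a,c}&=f_{g+a}+\varepsilon\Big(2c\sum_{i\le g}c_{ai}f_i-c^2f_1\Big)+\varepsilon^3f_{a,c}, && a\le h,\ c\in\mathcal C_a .
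\end{aligned}$$

These are linearly independent, because each $x_l$ and each $x_{a,c}$ has a coordinate used by no other column. Let $M(C)$ consist of the first two families and the columns $x_{a,C_a}$. It has $m$ elements and determines $C$.

Write $Y_i=f_i^Ty$. As $\Gamma\to\infty$, with probability tending to one,

$$\operatorname{sign}(Y_i+\Gamma w_i)=\operatorname{sign}(w_i)\ne0\quad\text{for all } i.$$

Fix $\Gamma$ and such a $y$, with all $u_l\neq0$ and all $C_a\in\mathcal C_a$. We check the KKT conditions for $M=M(C)$ as $\varepsilon\to0$.

The columns of $X_M$ converge to the normalized $x_l$ and $f_1,\dots,f_{g+h}$. The least squares coefficients of $y$ on these limits are $\|x_l\|u_l$ and $Y_i+\Gamma w_i$. Let $s$ be their signs, and put

$$b=(X_M^TX_M)^{-1}(X_M^Ty-\varepsilon s),\qquad r=y-X_Mb .$$

Then $X_M^Tr=\varepsilon s$, the residual $r$ stays bounded, and $\operatorname{sign}(b)=s$ for small $\varepsilon$. In particular $f_i^Tr=\varepsilon\operatorname{sign}(w_i)$ for $i\le g$, so

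$$\varepsilon^{-1}x_{a,c}^Tr=\varepsilon^{-1}f_{g+a}^Tr+\varepsilon\operatorname{sign}(T)(2cC_a-c^2)+O(\varepsilon^2).$$

We have $\|x_{a,c}\|=1+O(\varepsilon^2)$, so at $c=C_a$ the left side is $\operatorname{sign}(T)+O(\varepsilon^2)$. Subtracting this case gives

$$\frac{x_{a,c}^Tr}{\lambda\|x_{a,c}\|}=\operatorname{sign}(T)\big(1-\varepsilon(c-C_a)^2\big)+O(\varepsilon^2).$$

The inactive constraints thus hold strictly, and $\hat M=M(C)$ for small $\varepsilon$. Letting $\Gamma\to\infty$, with $\varepsilon$ small enough for each $\Gamma$, gives $\mathbb P(\hat M=M(C))\to1$.

For $l\le d$, the vector $e_l$ is orthogonal to all columns except $x_l$, and it lies in the span of $x_l,f_1,\dots,f_g$. Hence both contrasts are positive multiples of $e_l$. Lemma 2.1, applied to each of the finitely many level sets of $C$, gives part 2. ∎

### 3.1 Statistics Built from Step Functions

Both constructions in Section 4 use the following setup. Split $d=GR$ coordinates into groups $I_1,\dots,I_G$ of size $R$. Let $d\to\infty$, and let $\Delta>0$ be at most a fixed negative power of $d$. Define

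$$S_i=\frac1{\Delta T}\sum_{l\in I_i}Z_l,\qquad S=\sum_iS_i,\qquad B=\frac{2\log^2d}{\Delta}.$$

Let $\bar S_i$ be $S_i$ clipped to $[-B\sqrt R,B\sqrt R]$, and let $\bar S$ be $S$ clipped to $[-B\sqrt d,B\sqrt d]$.

Let $\Omega$ be the event that $1/\log d\le|T|\le\log d$ and that $|\sum_{l\in I}Z_l|\le\sqrt{|I|}\log d$ whenever $I$ is a singleton, a group, or $\{1,\dots,d\}$. A union bound gives $\mathbb P(\Omega)\to1$. On $\Omega$, each of $S,S_1,\dots,S_G$ lies in the middle half of its clipping range. We use three facts.

**(A) Representation.** A vector whose entries are sums of step functions of $\bar S,\bar S_1,\dots,\bar S_G$ is a sign statistic. It needs $w_1=T$ for the constants and one form for each jump location of each variable, because

$$\operatorname{sign}(S_i-\tau)=\operatorname{sign}(T)\operatorname{sign}\Big(\sum_{l\in I_i}Z_l-\tau\Delta T\Big),$$

and likewise for $S$.

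**(B) Flatness.** For $l\in I_i$, adding $\Delta Tt$ to $Z_l$ adds $t$ to $S_i$ and $S$ and leaves the other group sums fixed. Let $\mathcal T_l$ be the set of $t$ for which $C$ is unchanged. Suppose that $\Omega$ holds and $\mathcal T_l\subset[-W,W]$, with $W$ at most a fixed power of $\log d$. For large $d$, no clipping occurs on $[-W,W]$, and $\varphi(Z_l+\Delta Tt)$ is constant there up to a factor $1+o(1)$. Writing $|\cdot|$ for Lebesgue measure, we have, uniformly in $l$,

$$P_l=(2+o(1))\,\frac{\min\{|\mathcal T_l\cap(-\infty,0)|,\ |\mathcal T_l\cap(0,\infty)|\}}{|\mathcal T_l|}.$$

**(C) Equidistribution.** If $\xi\sim N(0,\sigma^2)$, the density of $\xi\bmod1$ is within $1/\sigma$ of one. Indeed, a unit-spaced Riemann sum of a density differs from its integral by at most its total variation. Given $T$, the $S_i$ are independent normals. If $|T|\le\log d$, they and $S$ have standard deviation at least $1/(\Delta\log d)$.

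## 4 Lower Bounds for Minimal Post-Selection Inference

### 4.1 Sharpness of the Harmonic Factor

**Theorem 4.1.** *Let $\alpha\in(0,1]$. There are penalties $\lambda_m$ and designs $X_m$, with unit-norm columns, full column rank and $m\le p\le n=(1+o(1))m$, such that $\mathbb P(|\hat M|=m)\to1$ and*

$$\mathrm{FDR}\big(\mathrm{BH}(\alpha/H_{|\hat M|})\big)\longrightarrow\alpha$$

*for the minimal p-values, under either contrast.*

Under the global null, the FDR of $\mathrm{BH}(q)$ is nondecreasing in $q$. Applying the theorem at a level larger than the nominal one therefore gives the following.

**Corollary 4.2.** *On the designs for $\alpha=1$, $\mathrm{BH}(q)$ has FDR tending to one for every fixed $q>0$. If $0<\alpha<1$ and $\mathrm{BH}(\alpha/c(|\hat M|))$ on minimal p-values has FDR at most $\alpha$ for all designs and penalties, then $\liminf_m c(m)/H_m\ge1$.*

The construction gives each group of variables a rare *flag* and gives the whole sample a *word*. We condition on the difference between the flag counts and the letters of the word. A variable whose flag matches the last letter can then remove both at once, which leads to a much more likely state. All such variables have small p-values together. Different last letters produce crossings at different ranks, and these disjoint events add up to the harmonic sum.

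**Parameters.** Fix $\delta\in(0,1/2)$ and an integer $J\ge1$. Put $q=\alpha/H_m$ and

$$R=\lceil m^{\delta/2}\rceil,\qquad G=\Big\lfloor\frac{(1-\delta)m}{R}\Big\rfloor,\qquad\Delta=m^{-\delta/8},$$

$$L=\Big\lfloor\frac{(1-\delta)^2\log m}{\delta}\Big\rfloor,\qquad A=\Big\lceil\frac{2}{q\delta(1-\delta)^5}\Big\rceil .$$

The *letters* are $r\in\{\pm1,\dots,\pm L\}$, with weights

$$\pi_r=\frac{\delta^2}{2J}(1-\delta)^{|r|-1}\ \ge\ \frac{\delta^2}{2J}\,m^{-(1-\delta)}.$$

The inequality uses $\log(1-\delta)\ge-\delta/(1-\delta)$.

**Flags.** Let $\operatorname{flag}(\cdot)$ be a step function of period one. For each $j\in\{1,\dots,J\}$ and each letter $r$, it takes the value $(j,r)$ on one interval of length $\pi_r$ per period. Elsewhere it takes the value $\varnothing$. The flagged intervals have total length at most $\delta$.

**Words.** A word $\omega$ is a sequence of at most $J$ letters, possibly empty. Order the words lexicographically after padding them with zeros to length $J$. In this order, assign to the words consecutive intervals of lengths $A^{J-|\omega|}$, starting at zero. These intervals fill $[0,K)$, where

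$$K=\sum_{j=0}^J(2L)^jA^{J-j}=O(\log^Jm).$$

Extend this assignment with period $K$ to a function $\operatorname{word}(\cdot)$.

**The statistic.** Let $C$ have the entries $C_0=\lfloor\bar S/K\rfloor$ and

$$C_{j,r}=\#\{i:\operatorname{flag}(\bar S_i)=(j,r)\}-1\{\text{the $j$th letter of }\operatorname{word}(\bar S)\text{ is }r\}.$$

**Lemma 4.3.** *For large $m$, the following holds on $\Omega$. If $\operatorname{word}(S)$ has length $j\ge1$ and last letter $r$, then every variable $l$ in a group with flag $(j,r)$ has ideal p-value $P_l<q(1-\delta)^3\pi_r$.*

We first derive the theorem from this lemma.

*Proof of Theorem 4.1.* By (A), $C$ is a sign statistic with $h=2JL+1$. The functions of $\bar S$ jump only at integers, and the flag has $O(JL)$ jumps per period. Therefore

$$g=O\big(B\sqrt m+GB\sqrt R\,JL\big)=O\big(m^{1-\delta/8}\log^3m\big),\qquad\sum_a|\mathcal C_a|=O\big(B\sqrt m+JLG\big).$$

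Both are $o(m)$, and $d=GR\le(1-\delta)m$. So Lemma 3.1 applies for large $m$, with $n=(1+o(1))m$.

Condition on $T$, with $|T|\le\log d$. By (C), the number of groups with flag $(j,r)$ is binomial with mean $(1+o(1))G\pi_r$. This mean is at least a constant multiple of $m^{\delta/2}$. Apply Chebyshev's inequality and a union bound over the $2JL$ flags. With probability tending to one, every flag $(j,r)$ is carried by at least $k_r=(1-\delta)^3m\pi_r$ variables.

On this event and $\Omega$, suppose that the word is nonempty, with last letter $r$. By Lemma 4.3, at least $k_r$ ideal p-values are below $qk_r/m$, so they cross.

By (C) applied to $S/K$, the word is empty with probability $A^J/K+o(1)$. Since $2L/A\to\vartheta:=\alpha(1-\delta)^7$, the ideal crossing probability is at least

$$1-\frac1{1+\vartheta+\dots+\vartheta^J}-o(1).\tag{4.1}$$

For each $m$, choose a design far enough along the sequence in Lemma 3.1. Then (4.1) is also a lower bound on the FDR.

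The main term of (4.1) tends to $\vartheta$ as $J\to\infty$, and $\vartheta\to\alpha$ as $\delta\to0$. A diagonal sequence therefore has $\liminf\mathrm{FDR}\ge\alpha$. The Benjamini–Yekutieli bound, applied given $\hat M$, gives $\mathrm{FDR}\le\alpha$. ∎

*Proof of Lemma 4.3.* Write the word as $\omega r$, where $|\omega|=j-1$, and let $l\in I_i$. Add $t$ to $S$ and $S_i$. The entry $C_0$ is unchanged exactly when $S+t$ lies in the same interval of the form $[aK,(a+1)K)$, $a\in\mathbb Z$, as $S$. Thus $\mathcal T_l\subset[-K,K]$, and (B) applies.

Identify a word with its set of (position, letter) pairs. The other entries of $C$ are unchanged exactly when the pairs of the new word are those of $\omega$ together with the new flag of group $i$, counted with multiplicity. A word has one letter at each of an initial run of positions. This leaves two possibilities:

- the new flag is $\varnothing$ and the new word is $\omega$;
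- the new flag is $(j,r')$ and the new word is $\omega r'$, for some letter $r'$.

Word intervals have integer length, and the flag has period one. The first possibility therefore has measure at least $(1-\delta)A^{J-j+1}$. The second has measure $A^{J-j}\pi_{r'}$ for each $r'$.

These sets are ordered along the line by $r'$, with the first possibility in position $r'=0$. The point $t=0$ belongs to the set with $r'=r$. If $r>0$, then

$$|\mathcal T_l\cap(0,\infty)|\le A^{J-j}\sum_{r'\ge r}\pi_{r'}\le A^{J-j}\pi_r/\delta .$$

If $r<0$, the same bound holds for the negative half-line. By (B) and the choice of $A$,

$$P_l\le\frac{(2+o(1))\pi_r}{A\delta(1-\delta)}\le(1+o(1))\,q(1-\delta)^4\pi_r<q(1-\delta)^3\pi_r .\qquad∎$$

In these designs, the unadjusted z-statistics of all but $o(m)$ selected variables are, with high probability, the independent coordinates $Z_l$. The dependence among their p-values comes entirely from conditioning.

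Theorem 4.1 also holds for the one-sided p-values $F_{E,\eta}$ when $\alpha\le1/2$. Run the construction with $2\alpha$. When the last letter and $T$ have opposite signs, the small tail is the lower one, and $F_l=P_l/2$. This case carries half of the probability in (4.1).

### 4.2 Arbitrary Joint Distributions

The next result shows that the difficulty is not specific to BH.

**Theorem 4.4.** *Let $U=(U_1,\dots,U_G)$ be any random vector with $\mathrm{Unif}(0,1)$ marginals, and let $\epsilon>0$. There are a full-column-rank design with unit-norm columns, a penalty, disjoint sets of variables $I_1,\dots,I_G$ of equal size, and a coupling of $y$ with $U$, such that with probability at least $1-\epsilon$:*

1. *the sets $I_i$ are selected and make up at least a fraction $1-\epsilon$ of $\hat M$;*
2. *for every $i$ and every $l\in I_i$, the minimal p-value of $l$ is within $\epsilon$ of $U_i$.*

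*Proof.* Let $V$ equal $U/2$ or $\mathbf 1-U/2$ according to a fair coin. Then $V$ has uniform marginals and $U_i=2\min(V_i,1-V_i)$. Let $\rho(0),\dots,\rho(K-1)\in\{1,\dots,K\}^G$ be the coordinatewise ranks of $K$ independent copies of $V$. By the law of large numbers and the Glivenko–Cantelli theorem, the uniform law on the points $\rho(\kappa)/K$ almost surely converges weakly to the law of $V$. Fix such a realization.

Use Section 3.1 with $\Delta=d^{-1/4}$ and $R\to\infty$, keeping $K$ and an integer $N$ fixed. For real $x$, write

$$\lfloor x/K\rfloor=aN^{G-1}+b,\qquad a\in\mathbb Z,\quad 0\le b<N^{G-1}.$$

Let $D_i(x)\in\mathbb Z^G$ have $a$ in coordinate $i$ and the $G-1$ base-$N$ digits of $b$ in the other coordinates. Each possible value of $D_i$ is taken on one interval of length $K$. Intervals with a smaller $i$th coordinate lie to the left. Set

$$\kappa=\lfloor\bar S\rfloor\bmod K,\qquad C=\sum_{i=1}^GD_i(\bar S_i)-\rho(\kappa).$$

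By (A), this is a sign statistic with $g=O(B\sqrt d)=o(d)$ and $h=G$. By (C), the label $\kappa$ is asymptotically uniform, and all the digits lie in $[K,N-K-1]$ with probability at least $1-2G^2K/N-o(1)$.

Assume this event and $\Omega$, and let $l\in I_i$. A displacement $t$ with new label $\kappa'$ preserves $C$ exactly when it changes $D_i$ by $\rho(\kappa')-\rho(\kappa)$. The $i$th coordinate forces $|t|\le K^2N^{G-1}$, so (B) applies.

For each $\kappa'$, the required value of $D_i$ is possible and specifies one interval of length $K$. The label equals $\kappa'$ on a subset of that interval of measure one. So $\mathcal T_l$ consists of $K$ sets of equal measure, ordered by $\rho_i(\kappa')$. Hence

$$\Big|P_l-2\min\Big(\frac{\rho_i(\kappa)}K,\,1-\frac{\rho_i(\kappa)}K\Big)\Big|\le\frac2K+o(1).$$

Take $K$, then $N$, then $R$ large, and apply Lemma 3.1 with $m=d+1+g+h$. Laws on $[0,1]^G$ that are weakly close can be coupled to be close in probability, which gives the required coupling. ∎

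## 5 Lower Bounds Under Affine Constraints

The truncation sets in Section 4 have many components. After conditioning on signs, each truncation set is an interval. We show that a logarithmic correction is needed even then.

Marginal screening (Lee, 2015, Section 3.2.1) selects the $m$ variables with the largest $|x_j^Ty|$. Its p-values condition on this set and on the signs of the selected $x_j^Ty$.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following hold for all large $m$ and all $q\in[m^{-1/4},1]$.*

*(a) There are an invertible design, a penalty, and a model-and-sign event $E$ of the lasso, of positive probability and with $|\hat M|=m$, such that for the sign-conditional full-model p-values*

$$\mathbb P\big(\mathrm{BH}(q)\text{ rejects}\mid E\big)\ge1-m^{-c_0q}.$$

*(b) There is a design with unit-norm columns such that, after marginal screening of $m$ variables, $\mathrm{BH}(q)$ on the sign-conditional submodel p-values has unconditional FDR at least $1-m^{-c_0q}$.*

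In both settings, replacing $H_m$ by any $o(\log m)$ factor therefore lets the error rate tend to one. The two parts rest on one polytope. Put $D=\lfloor(\log m)/6\rfloor$ and $\theta=6D+\frac12$.

**Proposition 5.2.** *For $m$ and $q$ as above, there is a polytope $\mathcal K\subset\mathbb R^m$, with nonempty interior and symmetric about $\theta\mathbf 1$, with the following property. If $Z\sim N(0,I_m)$ is conditioned to lie in $\mathcal K$, then the p-values $P_{\mathcal K,e_l}(Z)$, $l\le m-1$, cross at level $q$ with probability at least $1-e^{-qD/2000}$.*

*Proof.* Let $N=\lfloor qe^{2D}/100\rfloor$ and $R=\lfloor(m-1)/N\rfloor$. For large $m$,

$$N\ge qe^{2D}/200,\qquad R\ge m/(2N)\ge50me^{-2D}/q .$$

We take $\mathcal K$ to be a product of $N$ copies of an $R$-dimensional block, with the interval $[6D,6D+1]$ for each remaining coordinate.

*The block.* Use the coordinates $x_l=2D(Z_l-6D)\in[0,2D]$. The Gaussian density becomes proportional to $\prod_le^{-V(x_l)}$, where

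$$V(x)=3x+\frac{x^2}{8D^2}\in[3x,\,3x+\tfrac12].$$

Let $\psi_1(x)=x$ and $\psi_2(x)=\min(x,2D-x)$. For $c\in\mathbb R^2$, define

$$Q_c=\Big\{x\in[0,2D]^R:\sum_l\psi_a(x_l)\ge c_a,\ a=1,2\Big\},\qquad Q_c'=Q_c\cap\Big\{\sum_l(2D-x_l)\ge c_1\Big\}.$$

The set $Q'_c$ is the intersection of a cube, a slab and an $\ell_1$ ball, all centered at $D\mathbf 1$. It contains every point of $Q_c$ with $\sum_lx_l\le RD$. Our block will be $Q'_c$ for a suitable $c$.

*Choosing $c$ at random.* Draw the $x_l$ independently from the tilted density $\nu\propto e^{-V+\psi_1+\psi_2}$ on $[0,2D]$. Draw independent standard exponentials $\xi_1,\xi_2$, and set $c_a=\sum_l\psi_a(x_l)-\xi_a$. The joint density of $(x,c)$ is proportional to

$$e^{c_1+c_2}\,1\{x\in Q_c\}\prod_le^{-V(x_l)}.$$

Given $c$, the vector $x$ therefore has exactly the Gaussian law conditioned on $Q_c$.

Since $\psi_1+\psi_2=2\min(x,D)$, the unnormalized density of $\nu$ is at most $e^{-x}$, and it is at least $e^{-x-1/2}$ on $[0,D]$. Its integral thus lies in $[\frac12,1]$. It follows that $\mathbb Ex_l\le2$ and that, for integers $j$ with $D\le j<2D$,

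$$\nu([j,j+1])\ge e^{2D-3j}/6 .$$

Put $k_j=Re^{2D-3j}/12$. Then $k_j>4me^{-3j}/q\ge80$. By the inequalities of Chebyshev and Markov, with probability at least $1-\frac1{40}-\frac2D\ge\frac12$,

$$\#\{l:x_l\in[j,j+1]\}\ge k_j\quad\text{and}\quad\sum_lx_l\le RD.\tag{5.1}$$

Independently, the event

$$j+1\le\xi_1<j+2,\qquad\xi_2\ge2D-j\tag{5.2}$$

has probability $(1-e^{-1})e^{-2D-1}\ge e^{-2D}/5$. The $D$ events (5.2) are disjoint.

*Each event produces a crossing.* Suppose that (5.1) and (5.2) hold and that $x_l\in[j,j+1]$. Lowering $x_l$ to any nonnegative value reduces $\sum\psi_1$ by at most $j+1$ and $\sum\psi_2$ by at most $2D-j$. The point remains in $Q_c$, and hence in $Q'_c$. So the truncation interval of $x_l$ in $Q_c'$ contains $[0,1]$, and its p-value is at most

$$\frac{2\int_j^\infty e^{-3x}\,dx}{\int_0^1e^{-3x-1/2}\,dx}<4e^{-3j}<\frac{qk_j}m .$$

This holds for at least $k_j$ coordinates, which is a crossing.

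Summing over $j$, with probability at least $De^{-2D}/10$ we have $x\in Q'_c$ and a crossing. Some fixed $c$ achieves this bound conditionally, and conditioning further on $Q'_c$ can only increase it. Given $Z\in\mathcal K$, the $N$ blocks are independent. None of them crosses with probability at most $\exp(-NDe^{-2D}/10)\le e^{-qD/2000}$. ∎

For large $m$ we have $D/2000>c_0\log m$ with $c_0=1/15000$. It therefore suffices to approach the bound of Proposition 5.2 arbitrarily closely. By symmetry, we can write

$$\mathcal K=\{z:|a_i^T(z-\theta\mathbf 1)|\le1\text{ for all }i\}$$

with finitely many vectors $a_i$.

### 5.1 Application to the Lasso

*Proof of Theorem 5.1(a).* Use the orthonormal basis $e_l,f_l$ ($l\le m$) and $f'_i$. Take $\lambda=\theta$ and the columns

$$x_l=e_l+\Gamma f_l,\qquad f_l,\qquad x_i'=\Gamma\theta\sum_la_{il}f_l+\Gamma^{-1}f_i' .$$

This design is invertible, and the full-model contrast of $x_l$ is $e_l$. Write $Z_l=e_l^Ty$ and $Y_l=f_l^Ty$.

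Let $E_\Gamma$ be the event that exactly $x_1,\dots,x_m$ are selected, all with positive signs. The candidate coefficients $b$ and residual $r$ satisfy

$$b_l=\frac{Z_l+\Gamma Y_l-\theta}{1+\Gamma^2},\qquad\Gamma f_l^Tr=\theta-Z_l+b_l .$$

By the KKT conditions, $E_\Gamma$ holds exactly when $b_l>0$ and $|f_l^Tr|\le\theta$ for all $l$, and

$$\big|\theta a_i^T(\theta\mathbf 1-Z+b)+\Gamma^{-1}(f_i')^{T}y\big|\le\theta\quad\text{for all } i.$$

As $\Gamma\to\infty$, the indicator of $E_\Gamma$ converges almost surely to that of $\{Y_1,\dots,Y_m>0,\ Z\in\mathcal K\}$. This event has positive probability, and $Y$ is independent of $Z$. Lemma 2.1 and Proposition 5.2 complete the proof. ∎

### 5.2 Application to Marginal Screening

*Proof of Theorem 5.1(b).* We first build a finite decision tree that searches for a copy of the conditional example. Each node tests the sign of a linear form in a standard Gaussian vector $u$. This vector consists of auxiliary coordinates and of vectors $Z^{(1)},Z^{(2)},\ldots\in\mathbb R^m$.

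The tree sorts the auxiliary coordinates by pairwise comparisons. Let $T$ be the one at the empirical $\Phi(1)$-quantile, where $\Phi$ is the standard normal distribution function. For $b=1,2,\dots$, the tree then tests the inequalities $\pm a_i^T(Z^{(b)}-\theta T\mathbf 1)\le T$. It stops at the first vector that passes them all, or else at the last vector. Each leaf names the first $m-1$ coordinates of the vector at which it stopped.

Condition on the auxiliary coordinates, with $T>0$, and on $Z^{(b)}$ being the first vector to pass. Then $Z^{(b)}$ is Gaussian conditioned on $T\mathcal K$, and its p-values given the leaf are $P_{T\mathcal K,e_l}(Z^{(b)})$.

As the number of auxiliary coordinates grows, $T\to1$ in probability. With that number fixed and $T>0$, some vector passes with probability tending to one as more vectors are included. By Lemma 2.1, the unconditional crossing probability can be made to fall short of the bound in Proposition 5.2 by as little as we wish.

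It remains to realize the tree by marginal screening. Write a leaf $\tau$ as $\{\ell_1^Tu>0,\dots,\ell_k^Tu>0\}$, listing the tests from the root, and put $v_\tau=\sum_j\gamma^j\ell_j$. Suppose that $u\in\tau$ and that the path to another leaf $\tau'$ splits off at depth $j$. Then

$$(v_\tau-v_{\tau'})^Tu=2\gamma^j\ell_j^Tu+O(\gamma^{j+1}),$$

which is positive for small $\gamma>0$.

Let $y=(y_0,u)$. For each leaf $\tau$, include the normalizations of the $m$ columns

$$e_0+\varepsilon v_\tau,\qquad e_0+\varepsilon v_\tau+\varepsilon^2e_l\quad(l\text{ named by }\tau).$$

Their norms are $1+O(\varepsilon^2)$. Each normalized column $x$ therefore satisfies

$$|x^Ty|=|y_0|+\varepsilon\operatorname{sign}(y_0)\,v_\tau^Tu+O(\varepsilon^2).$$

Let $\gamma\to0$, with $\varepsilon$ small enough for each $\gamma$. With probability tending to one, screening selects the columns of the leaf containing $\operatorname{sign}(y_0)u$, all with the sign of $y_0$.

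The submodel contrast of the column indexed by $l$ is proportional to the residual of $e_l$ after projection on $e_0+\varepsilon v_\tau$ and the other named coordinate vectors. This residual converges to $e_l$. Two-sided p-values are unchanged when $u$ and the conditioning event are both reflected, so Lemma 2.1 completes the proof. ∎

## 6 Conclusion

The Benjamini–Yekutieli correction is asymptotically the smallest one, depending only on model size, that makes BH valid for minimal lasso p-values on every design. For polyhedral selection events, its order cannot be improved in general.

These are worst-case statements. The designs are ill-conditioned, the penalty in Section 4 is small, and Section 5 uses at least exponentially many columns. The results leave room for smaller corrections under assumptions on the design, and for procedures calibrated to the design at hand.

Two questions remain open. The first is the best constant in the polyhedral case. The second is the *unconditional* FDR for sign-conditional lasso p-values. Theorem 5.1(a) rules out an $o(\log m)$ correction for full-model p-values that is valid given every selection event, but it does not exclude a gain from averaging over those events.

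## Appendix: Continuity of the Pivot

*Proof of Lemma 2.1.* Suppose first that $\eta_k=\eta$. Replacing $E$ by $E_k$ changes the numerator and the denominator in (2.1) each by at most $\mathbb P(y\in E_k\triangle E\mid y-\eta\eta^Ty)$. This tends to zero in $L^1$. The denominator for $E$ is almost surely positive on $E$, so the ratio converges in probability there.

In general, choose orthogonal matrices $O_k\to I$ with $O_k\eta=\eta_k$. They preserve the law of $y$. Approximation by continuous functions shows that $f(O_k^{\pm1}y)\to f(y)$ in probability for every bounded measurable $f$. In particular, $\mathbb P(y\in(O_k^{-1}E_k)\triangle E)\to0$. The first case then gives

$$F_{E_k,\eta_k}(O_ky)=F_{O_k^{-1}E_k,\eta}(y)\longrightarrow F_{E,\eta}(y)$$

in probability on $E$. Substituting $O_k^{-1}y$ for $y$, and applying the same observation to $f=1_E$ and $f=F_{E,\eta}$, proves the claim. ∎

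## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.
- Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
- Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.
- Heller, R., Meir, A. and Chatterjee, N. (2019). Post-selection estimation and testing following aggregate association tests. *J. R. Stat. Soc. B* 81. arXiv:1711.00497.
- Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* 25, 423–430.
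- Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116. arXiv:1803.01665.
- Lee, J. D. (2015). *Selective Inference and Learning Mixed Graphical Models.* PhD thesis, Stanford University. arXiv:1507.00039.
- Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.
- Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.
- Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proc. ICML.*
- Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.
- Tian, X., Loftus, J. R. and Taylor, J. E. (2018). Selective inference with unknown variance via the square-root lasso. *Biometrika* 105. arXiv:1504.08031.
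- Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
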